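\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Vc}{\mathcal V_\varepsilon^c}

\title{Exponential Consistency of Variational Bayes Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean-field variational posterior of a feed-forward neural network is known to be consistent, but the known bound on the mass it leaves outside a Hellinger neighborhood of the truth is only a negative power of the sample size $n$. We show that this mass is far smaller when the number of nodes $k_n$ exceeds what the regression function requires. It is $\exp\{-\Theta(n/k_n)\}$ with one or two covariates, and with any number of covariates in an explicit range of widths. With three or more covariates, steep nodes at a corner of the design region can produce a second, smaller exponent. We bound that exponent in general and show that the bound is attained in an explicit range. For arbitrary square integrable regression functions we prove the bound $O(k_n\log n/n)$, which improves the known rate and removes its approximation assumptions. The general bounds also hold when the scale parameter is unknown.
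\end{abstract}

\section{Introduction}

Variational Bayes (VB) replaces the posterior of a Bayesian neural network by the closest member of a tractable family, usually a product of normal distributions. Draws from this variational posterior are then used in place of posterior draws. One would therefore like to know how often such a draw is far from the truth.

We study regression with one hidden layer of $k_n\asymp n^a$ logistic nodes, $0<a<1$, and independent normal priors. Lee \cite{Lee} proved consistency of the true posterior in this model. Bhattacharya and Maiti \cite[Theorem 3.1]{BM} proved that the Gaussian mean-field posterior $\pi^*$ satisfies
\begin{equation}\label{e:old}
\pi^*(\Vc)=o_{P_0^n}(n^{-\delta}),\qquad 0\le\delta<1-a,
\end{equation}
under approximation assumptions that depend on $\delta$. Here $\mathcal V_\varepsilon$ is a Hellinger neighborhood of the true density. They contrasted this polynomial rate with the exponential rate of the true posterior.

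Later work treats classification \cite{BLM}, sparse deep networks \cite{CA,BSC,JBM}, adaptation over architectures \cite{OL} and heavy-tailed priors \cite{CE}, and much of it obtains nearly minimax contraction radii. Like the general theory \cite{AR,ZG,RS}, it controls the variational posterior through a change of measure. This bounds the probability of a bad set by a Kullback--Leibler (KL) divergence plus a constant, divided by an exponent of order at most $n$. The resulting bound is polynomial at best. To our knowledge, neither an exponential upper bound nor a matching lower bound on $\pi^*(\Vc)$ was available for neural networks.

{\it Our contribution:} We keep the model, the fixed-variance prior and the variational family of \cite{BM}. First, we replace \eqref{e:old} by $O(n^{-(1-a)}\log n)$ for every square integrable truth. Second, for networks that are wider than the truth requires, we prove
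$$e^{-Cn/k_n}\le\pi^*(\Vc)\le e^{-cn/k_n}+e^{-n^{\kappa'}}$$
for every $\kappa'$ below an explicit $\kappa>0$. With one or two covariates the last term can be dropped. Third, we show that with three or more covariates it cannot.

The proofs use the optimality of $\pi^*$ node by node. Most nodes are pruned, and their accumulated noise produces the exponent $n/k_n$. Pruning was observed empirically by Trippe and Turner \cite{TT}. For linear networks, Zhang and Randrianarisoa \cite{ZR} prove that one node carries the mean while all nodes contribute to the variance. Coker et al.\ \cite{Cok} study a different wide limit, with fixed data and a rescaled prior. Our main difficulty lies in the unpruned nodes, since a nonlinear function of Gaussian weights can have a tiny variance and a heavy tail.

Section 2 fixes the model. Sections 3 and 4 treat a known and an unknown scale parameter. Section 5 discusses what remains open, and the Appendix contains the supporting results.

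\section{Model and Assumptions}

We observe $y_i=f_0(x_i)+\xi_i$, $i\le n$. The $x_i$ are uniform on $[0,1]^p$, the $\xi_i$ are $N(0,\sigma_0^2)$, and all are independent. The dimension $p$ is fixed and $f_0\in L^2[0,1]^p$. Let $\psi(u)=1/(1+e^{-u})$ and $\psi_\gamma(x)=\psi(\sum_{l=0}^p\gamma_lx_l)$, where the zeroth coordinate of $x$ is always $1$. The network is
$$f_\theta=\beta_0+\sum_{j=1}^kh_j,\qquad h_j=\beta_j\psi_{\gamma_j},$$
and throughout we assume
$$\text{(C1)}\qquad k=k_n\asymp n^a,\quad 0<a<1.$$

\noindent{\bf Approximation:} The rate \eqref{e:old} requires networks with $k_n$ nodes satisfying (A1) $\|f_\theta-f_0\|_2=o(n^{-\delta})$ and (A2) $|\theta|^2=o(n^{1-\delta})$. We combine these quantities in
$$\mathcal E_n=\inf\{n\|f_\theta-f_0\|_2^2+|\theta|^2+r\log n:\ r\ge0,\ f_\theta\text{ has }r\text{ nodes}\}.$$
Our exponential bounds use the assumption
$$\text{(B)}\qquad \mathcal E_n\le n^{b+o(1)}\quad\text{for some }0\le b<a.$$
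If $f_0$ is a finite network, one can take $b=0$. If $f_0=\int\psi_\gamma\,d\mu(\gamma)$ with $\int(1+|\gamma|^2)\,d|\mu|<\infty$, sampling about $\sqrt n$ nodes as in \cite{Bar} gives $b=1/2$. If $f_0$ satisfies the hypotheses of \eqref{e:old} with $\delta>0$ at some width, one can take $b=1-\delta$, so (B) holds at all widths with $a>1-\delta$.

\medskip\noindent{\bf Hellinger distance:} As in \cite{BM}, we use the integrated squared difference of root densities. For a regression function $f$ and scale $\sigma_0$, its value is
$$d_H(f)=2\int\big(1-e^{-(f-f_0)^2/(8\sigma_0^2)}\big)\,dx.$$
Thus $d_H(f)\asymp\int\min\{1,(f-f_0)^2\}$ and $|d_H(f)-d_H(g)|\le C\int\min\{1,|f-g|\}$.

\medskip\noindent{\bf Notation:} ``With high probability'' (w.h.p.) means with $P_0^n$-probability tending to one. Constants $c,C>0$ do not depend on $n$, the data or the node. We write $A\preceq B$ if $A\le n^{o(1)}B$, with a nonrandom $o(1)$ that is uniform over nodes, points and draws. The empirical measure and variance of the design are $P_n$ and $\Var_n$. We put $\nu=n/\sigma^2$ and $|u|_n^2=\nu P_nu^2$. In Section 3, $\sigma=\sigma_0$. For use in Section 4, the proofs of Theorems \ref{t:all} and \ref{t:exp} allow any data-dependent $\sigma\in[\sigma_0/2,2\sigma_0]$ in $|\cdot|_n$.

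\section{Consistency of variational posterior with $\sigma$ known}

\noindent{\bf Prior:} Under $\Pi$, the coordinates of $\theta$ are independent $N(0,\zeta^2)$, with $\zeta$ fixed.

\medskip\noindent{\bf Variational family:} $\mathcal Q_n$ consists of all products of normal distributions. Put $\ell(\theta)=\frac12|y-f_\theta|_n^2+|\theta|^2/(2\zeta^2)$. Up to a constant, the KL divergence from $q\in\mathcal Q_n$ to the posterior is
\begin{equation}\label{e:obj}
\mathcal L(q)=\tfrac12E_q|y-f_\theta|_n^2+d_{KL}(q,\Pi)=E_q\ell-\sum_i\log \operatorname{sd}_q(\theta_i)+\text{const}.
\end{equation}
This is continuous and coercive in the means and log standard deviations. We let $\pi^*$ be any minimizer. The symbols $E$ and $\Var$ refer to $\pi^*$, and $\hat f=Ef_\theta$.

\medskip\noindent{\bf Hellinger neighborhood:} $\mathcal V_\varepsilon=\{\theta:d_H(f_\theta)<\varepsilon\}$, with $0<\varepsilon<2$ fixed.

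\begin{theorem}\label{t:all}
Suppose (C1) holds. For every $f_0\in L^2$, w.h.p.
$$\pi^*(\Vc)\le C\,\frac{k_n\log n}{n}.$$
\end{theorem}

This gives \eqref{e:old} for every $\delta<1-a$, without (A1) or (A2). For the main result, define
$$\kappa=\begin{cases}1,&p\le2,\\ \max\{1-pb/2,\ 2/(p+2)\},&p\ge3,\ b<2/p,\\ 1/p,&p\ge3,\ b\ge2/p.\end{cases}$$

\begin{theorem}\label{t:exp}
Suppose (C1) and (B) hold, and let $0<\kappa'<\kappa$. Then w.h.p.
$$e^{-Cn/k_n}\le\pi^*(\Vc)\le e^{-cn/k_n}+e^{-n^{\kappa'}}.$$
In particular, $-\log\pi^*(\Vc)\asymp n/k_n$ w.h.p.\ if $1-a<\kappa$. If (B) holds along a subsequence, the conclusions hold along it.
\end{theorem}

The condition $1-a<\kappa$ holds if $p\le2$, if $a>pb/2$, or if $a>1-1/p$. For example, when $f_0$ is a finite network, the mass is $\exp\{-\Theta(n^{1-a})\}$ for all $a$ and $p$. The next theorem shows that the second exponent also occurs.

\begin{theorem}\label{t:sharp}
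Let $p\ge3$ and suppose (C1) holds. There are $\varepsilon_0>0$ and $f_0\in L^2$ with $\mathcal E_n\preceq n^{2/(p+2)}$ that have the following property. For each $0<b<\min\{a,2/(p+2)\}$ there is a subsequence along which (B) holds with this $b$ and, for $\varepsilon\le\varepsilon_0$,
$$\frac{\log\{-\log\pi^*(\Vc)\}}{\log n}\ \xrightarrow{P_0^n}\ \min\{1-a,\ 1-pb/2\}.$$
\end{theorem}

When $a>2/(p+2)$, we may let $b$ increase to $2/(p+2)$ here with the same $f_0$. Hence the exponent $\min\{1-a,\kappa\}$ in Theorem \ref{t:exp} cannot be increased for any $b<2/p$.

The first proof rests on a simple observation. The intercept could absorb any fluctuation in the average of a node, so optimality forces that fluctuation to be small.

\begin{proof}[Proof of Theorem \ref{t:all}]
Apply Lemma \ref{l:lik} to point masses with $|\theta|\le n$ and integrate against $\pi^*$. By Lemma \ref{l:block}, the remaining $\theta$ have mass at most $C/n$, and they satisfy $|y-f_\theta|_n^2-|\xi|_n^2\ge-Cn$. Hence
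$$cn\,Ed_H(f_\theta)\le\mathcal L(\pi^*)-\tfrac12|\xi|_n^2+Ck\log n\le o_{P_0^n}(n).$$

Next apply Lemma \ref{l:block} to the block $B=(\beta_0,\beta_j,\gamma_j)$. The function $\ell_B$ is quadratic in $\beta_0$, with curvature $\nu+\zeta^{-2}$. Its minimizer is a constant minus $\nu(\nu+\zeta^{-2})^{-1}P_nh_j$. Since $\beta_0$ and $h_j$ are independent,
$$\Var(P_nh_j)\le C\log n/n.$$
Let $h_j'$, with output weight $\beta_j'$, be obtained by resampling one weight of node $j$. The covariates are nonnegative and $\psi$ is positive and increasing, so $h_j-h_j'$ has constant sign. Lemma \ref{l:vc} gives
$$\|h_j-h_j'\|_1\le2|P_nh_j-P_nh_j'|+C(|\beta_j|+|\beta_j'|)\log n/n.$$
Also $\Var\beta_0=(\nu+\zeta^{-2})^{-1}$ and $E|\theta|^2\le Cn$. The Efron--Stein inequality \cite[Theorem 3.1]{BLMa} bounds a variance by half the sum of the mean squared changes under resampling single coordinates. Therefore
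$$\Var d_H(f_\theta)\le C(k\log n+\log^2n)/n.$$
Since $Ed_H(f_\theta)\le\varepsilon/2$ w.h.p., Chebyshev's inequality finishes the proof.
\end{proof}

For Theorem \ref{t:exp}, Proposition \ref{p:idle} divides the nodes into {\it idle} and {\it active} ones. At most $n^{b+o(1)}$ nodes are active. Idle nodes satisfy $\Var\beta_j\asymp1/n$, $(E\beta_j)^2\le C/n$ and $E|\gamma_j|^2\le C$.

\begin{proof}[Proof of Theorem \ref{t:exp}]
{\it Lower bound.} Let $I$ be the set of idle nodes, so that $|I|\ge k/2$. Let $W$ be $|I|^{-1/2}$ times the sum of their standardized output weights. Then
$$f_\theta=F+Wg,\qquad g=|I|^{-1/2}\sum_{j\in I}\operatorname{sd}(\beta_j)\psi_{\gamma_j},$$
where $W\sim N(0,1)$ is independent of $(F,g)$. By Markov's inequality, with $\pi^*$-probability at least $1/2$, half of the idle nodes have $|\gamma_j|\le C$. In that case $g\ge c\sqrt{k/n}$ on the cube, and Fubini's theorem gives
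$$\int_{\mathbb R}\{2-d_H(F+ug)\}\,du\le C\sqrt{n/k}.$$
So $\{u:d_H(F+ug)<\varepsilon\}$ has length at most $R=C\sqrt{n/k}/(2-\varepsilon)$. Its complement fills at least half of $[-R,R]$. Thus $\pi^*(\Vc)\ge cRe^{-R^2/2}$.

{\it Upper bound.} Choose $\rho$ with $\min\{\kappa',1-a\}<\rho<\min\{\kappa,1-b\}$. Fix a small $\eta>0$ and a point $x\in I_\eta=[\eta,1-\eta]^p$. After centering, the intercept and the idle nodes are independent sub-Gaussian variables with variance proxy $C/n$. Their centered sum exceeds $\eta$ in absolute value with probability at most $2e^{-cn/k}$.

For an active node, let $r_j=1+|Z_j|$, where $Z_j$ is its standardized weight vector. Proposition \ref{p:node} gives a reference node $h_j^0$ and numbers $G_j\geq 1$ with $\sum G_j^2\preceq n^b$. Whenever $r_j^2\le n^\rho$, the difference $X_j=h_j(x)-h_j^0(x)$ satisfies
\begin{equation}\label{e:key}
\boxed{\ |X_j|\preceq\frac{r_j}{\sqrt n}\Big\{G_j+\min(G_j,r_j)^{p/2}\Big\}\ }
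\end{equation}
Let $O=\{j\text{ active}:r_j>\log n\}$. The independent variables $X_j1\{j\notin O\}$ are bounded by $n^{o(1)}G_j/\sqrt n$. By Hoeffding's inequality, their centered sum exceeds $\eta$ in absolute value with probability at most $2\exp(-n^{1-b-o(1)})$. Since $|X_j|\le C\sqrt n\,r_j$ always, we also have $\sum_jE|X_j|1\{j\in O\}=o(1)$.

Finally, $E\exp(r_j^21\{j\in O\}/8)\le1+e^{-c\log^2n}$. Hence $\sum_Or_j^2\le n^\rho$ outside an event of probability $2e^{-n^\rho/8}$. When this inequality holds, Cauchy--Schwarz gives $\sum_Or_jG_j\preceq n^{(\rho+b)/2}$. For $p\le2$ this controls both terms in \eqref{e:key}. For $p\ge3$ we use in addition
$$\sum_Or_j\min(G_j,r_j)^{p/2}\preceq\min\big\{n^{(\rho+pb/2)/2},\ n^{\rho(p+2)/4}\big\}.$$
By the choice of $\rho$, in either case $\sum_O|X_j|=o(1)$.

We have shown that $\pi^*(|f_\theta(x)-\hat f(x)|>3\eta)\le q_n:=2e^{-cn/k}+4e^{-n^\rho/8}$ for every $x\in I_\eta$. By Fubini and Markov, outside an event of probability $q_n/\eta$ the set of such $x$ has volume at most $\eta$. Then $d_H(f_\theta)\le d_H(\hat f)+C\eta$. Proposition \ref{p:idle} gives $d_H(\hat f)\to0$, so this is less than $\varepsilon$ for small $\eta$.
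\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sharp}]
Take the function $f_0$, the subsequence and the number $G\asymp n^{b/2}$ from Proposition \ref{p:corner}. By Theorem \ref{t:exp}, it remains to prove $-\log\pi^*(\Vc)\preceq n^{1-pb/2}$.

That proposition gives a node $j$ and a coordinate $l$ with $E|\gamma_j|^2\le CG^2$ and $G^2/\Var\gamma_{jl}\preceq n^{1-pb/2}$. It also shows that, with probability at least $e^{-C\log^2n}$, we have $|\beta_j|\ge1/2$ and $|\gamma_{jh}|\le CG$ for all $h\ne l$. On this event, condition on every weight except $\gamma_{jl}$.

For a large constant $C'$, we have $\psi_{\gamma_j}\ge0.9$ on $\{x_l\ge1/2\}$ if $\gamma_{jl}\ge C'G$, and $\psi_{\gamma_j}\le0.1$ there if $\gamma_{jl}\le-C'G$. Networks from these two half-lines differ by at least $0.4$ on half of the cube. For small $\varepsilon_0$ they cannot both lie in $\mathcal V_{\varepsilon_0}$. So one half-line lies entirely in $\Vc$. Each has probability at least $c\exp(-CG^2/\Var\gamma_{jl})$, which proves the claim.
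\end{proof}

\section{Consistency of variational posterior with $\sigma$ unknown}

Following \cite[Section 4.1]{BM}, give $\sigma^2$ an independent inverse-gamma prior $IG(a_0,b_0)$ and an inverse-gamma variational factor. The neighborhood $\mathcal V_\varepsilon$ now refers to the density with parameters $(\theta,\sigma)$. The rate obtained in \cite{BM} is $o_{P_0^n}(n^{\epsilon-\delta})$ for each $\epsilon>0$.

\begin{theorem}
Theorems \ref{t:all} and \ref{t:exp} hold without change for this prior and variational family.
\end{theorem}

\begin{proof}
For $q\in\mathcal Q_n$ put $S(q)=E_q\sum_i(y_i-f_\theta(x_i))^2$. The best factor for $\sigma^2$ is $IG(a_0+n/2,\ b_0+S(q)/2)$. Hence the optimal factor $q^*$ for $\theta$ minimizes
$$(a_0+n/2)\log\{b_0+S(q)/2\}+d_{KL}(q,\Pi).$$
It also minimizes \eqref{e:obj} with $\sigma^2$ equal to $\hat\sigma^2=(2b_0+S(q^*))/(2a_0+n)$.

For each $\eta>0$, the competitor in the proof of Lemma \ref{l:block}, part 2, has $S/n\le\sigma_0^2+\eta^2+o_{P_0^n}(1)$ and divergence $o(n)$ from $\Pi$. Therefore $\hat\sigma^2\le\sigma_0^2+o_{P_0^n}(1)$, and w.h.p.\ $d_{KL}(q^*,\Pi)\le Cn\log n$. In particular $E_{q^*}|\theta|^2\le n^2$. Jensen's inequality and Lemma \ref{l:lik}, used with $\sigma_0$, now give $S(q^*)\ge\sum\xi_i^2-o(n)$. So $\hat\sigma\to\sigma_0$ in probability, and both theorems apply to $q^*$ and $d_H(f_\theta)$.

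The Chernoff bound for the gamma distribution gives $\pi^*(|\sigma-\sigma_0|>\eta)\le e^{-cn}$ w.h.p. Replacing $\sigma$ by $\sigma_0$ changes the square root of the Hellinger distance by at most $C|\sigma-\sigma_0|$, uniformly in $\theta$. The upper bounds follow by using the radius $\varepsilon/4$. The lower bound follows by using a radius in $(\varepsilon,2)$ and the independence of the two factors.
\end{proof}

\section{Discussion}

Under (B), the polynomial rate in \eqref{e:old} comes from the method of proof. The variational posterior does lose something, however: its exponent is at most of order $n/k_n$, because every idle node adds independent noise of variance about $1/n$.

Several questions remain. Without (B) we prove only the polynomial bound of Theorem \ref{t:all}. When $p\ge3$ and $b\ge2/p$, the worst-case exponent lies between $\min\{1-a,1/p\}$ and $\min\{1-a,2/(p+2)\}$, and we have not determined it when these differ. As in \cite{BM}, the results concern global minimizers of the variational objective. We have not treated the prior with growing variance considered there.

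\section{Appendix}

We work on the high-probability event $\sum_i(y_i^2+\xi_i^2)\le Cn$.

\subsection{General Lemmas}

\begin{lemma}\label{l:vc}
W.h.p., $P_ng\le2\int g+C\log n/n$ and $\int g\le2P_ng+C\log n/n$ for all of the following functions $g$: indicators of intersections of at most three half-spaces, and $\psi_\gamma^q$ and $|\psi_\gamma-\psi_{\gamma'}|^q$ for $q=1,2$.
\end{lemma}

\begin{proof}
For the indicators this is the relative deviation inequality for a class of finite VC dimension \cite[Theorem 5.1]{BBL}. For $u,v\in[0,1]$ we have
$$(u-v)_+=\int_0^11\{v\le t<u\}\,dt,\qquad(u-v)_+^2=2\iint_{0<t<t'<1}1\{v\le t,\ t'<u\}\,dt\,dt'.$$
So the other functions are mixtures of such indicators, with total weight at most $2$.
\end{proof}

The next lemma uses the affinity and union bound argument of Barron and Cover \cite{BC}.

\begin{lemma}\label{l:lik}
For a product $q$ of normal distributions, possibly degenerate, put $f_q=E_qf_\theta$ and $N(q)=\#\{j:E_q|\gamma_j|^2>\log^2n\}$. W.h.p., every such $q$ with $E_q|\theta|^2\le n^2$ satisfies
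$$\tfrac12|y-f_q|_n^2-\tfrac12|\xi|_n^2\ge c\{n\,d_H(f_q)+|f_q-f_0|_n^2\}-C\{N(q)\log n+\log^{3p+1}n\}.$$
\end{lemma}

\begin{proof}
We may take $\sigma=\sigma_0$. For a fixed function $f$, let $\Delta(f)$ denote the left side. Given the design, $e^{-\Delta(f)/2}$ has mean $e^{-|f-f_0|_n^2/8}$. Its unconditional mean is $(1-d_H(f)/2)^n$. Hence, outside an event of probability $2e^{-t}$,
\begin{equation}\label{e:fixed}
\Delta(f)\ge\max\{n\,d_H(f),\ |f-f_0|_n^2/4\}-2t.
\end{equation}

We now cover $\{f_q:N(q)=N\}$ in the supremum norm. A node with $E_q|\gamma_j|^2\le\log^2n$ has $|\gamma_j|\le2\log^2n$ except with $q$-probability $e^{-c\log^2n}$. The function $\psi$ is analytic and bounded by $1$ on $|\operatorname{Im}u|\le1$. By Bernstein's theorem, its best approximation of degree $D$ on $[-H,H]$, $H\geq1$, has error at most $CHe^{-cD/H}$. So the intercept plus the means of all such nodes is within $n^{-5}$ of a polynomial of degree $C\log^3n$ and supremum norm at most $2n^{3/2}$. Polynomials of this degree form a space of dimension $O(\log^{3p}n)$.

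The mean of each remaining node is an $O(n)$-Lipschitz function of $2p+3$ parameters in $[-n,n]$. Thus there is an $n^{-4}$-net whose log cardinality is at most $C(N\log n+\log^{3p+1}n)$. Passing to the net changes the terms in \eqref{e:fixed} by $o(1)$. A union bound over the nets for $0\le N\le k$ finishes the proof.
\end{proof}

\begin{lemma}\label{l:block}
W.h.p.\ the following hold.
\begin{enumerate}
\item If $E_q|\theta|^2\le Cn$, adding independent $N(0,n^{-4})$ noise to a set $B$ of coordinates changes $E_q\ell$ by at most $C|B|/n$.
\item $\mathcal L(\pi^*)\le\frac12|\xi|_n^2+o_{P_0^n}(n)$ and $E\ell\le Cn$.
\item For every set $B$ of coordinates, $\ell_B(\theta_B)=E(\ell\mid\theta_B)$ satisfies $E\ell\le\min\ell_B+C|B|\log n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 follows from $|\partial^2\ell/\partial\theta_i^2|\le Cn^2(1+|\theta|^2)$, by adding the noise one coordinate at a time.

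For part 2, universal approximation \cite{HSW} gives a fixed network $\theta^0$ with $\|f_{\theta^0}-f_0\|_2\le\eta$. Pad it with zeros and compare $\pi^*$ with $N(\theta^0,n^{-4}I)$. This competitor has divergence $O(k\log n)=o(n)$ from $\Pi$. Part 1 and the law of large numbers give the first claim, since $\eta$ is arbitrary. The second follows from $E|\theta|^2\le C\{d_{KL}(\pi^*,\Pi)+k\}$.

For part 3, a minimizer $\theta_B^*$ of $\ell_B$ has $|\theta_B^*|^2\le2\zeta^2E\ell\le Cn$. Replace the factors in $B$ by $N(\theta_B^*,n^{-4}I)$. The original variances are at most $Cn$, so the entropy term in \eqref{e:obj} increases by at most $C|B|\log n$. Now use part 1 and the optimality of $\pi^*$.
\end{proof}

For a law $q_j$ of one node, with prior $\Pi_j$, put
$$\mathcal C(q_j)=\tfrac12E_{q_j}|h_j-E_{q_j}h_j|_n^2+d_{KL}(q_j,\Pi_j).$$
Define $\mathcal C_0\ge0$ in the same way for the intercept. By independence,
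\begin{equation}\label{e:dec}
\mathcal L(q)=\tfrac12|y-f_q|_n^2+\mathcal C_0+\sum_{j=1}^k\mathcal C(q_j).
\end{equation}
Let $\mathcal C_*\geq0$ be the minimum of $\mathcal C$ over product normal laws. It is attained at a law whose output weight has mean zero. Put $D_j=\mathcal C(\pi_j^*)-\mathcal C_*$. We call node $j$ {\it idle} if $D_j\le1$, and {\it active} otherwise. Write $m_j=E\beta_j$ and $\Gamma_j^2=E|\gamma_j|^2$.

\begin{proposition}\label{p:idle}
W.h.p.\ the following hold.
\begin{enumerate}
\item $\mathcal C_*\le\frac12\log n+C$ and $D_j\ge(\Gamma_j^2+m_j^2)/(2\zeta^2)-C\Gamma_j-C$.
\item Idle nodes have $\Gamma_j\le C$, $\Var\beta_j\asymp1/n$ and $m_j^2\le C/n$.
\item For any nonrandom sequence of networks $\theta^0$ with $r\le k$ nodes and $|\theta^0|^2\le n$,
\begin{multline*}
c\{n\,d_H(\hat f)+|\hat f-f_0|_n^2\}+\Big(1-\frac C{\log n}\Big)\sum_jD_j\\
\le\frac{|\theta^0|^2}{2\zeta^2}+O_{P_0^n}\big(n\|f_{\theta^0}-f_0\|_2^2+r\log n+\log^{3p+1}n\big).
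\end{multline*}
\end{enumerate}
In particular, under (B), w.h.p.
\begin{equation}\label{e:budget}
n\,d_H(\hat f)+|\hat f-f_0|_n^2+\sum_{j\ \rm active}\big(1+\Gamma_j^2+m_j^2+E|h_j-Eh_j|_n^2\big)\preceq n^b.
\end{equation}
\end{proposition}

\begin{proof}
Minimizing \eqref{e:dec} over the variance of $\beta_j$ gives
\begin{gather}
1/\Var\beta_j=\zeta^{-2}+E|\psi_{\gamma_j}|_n^2,\label{e:sb}\\
\mathcal C(\pi_j^*)=\tfrac12\log\big(1+\zeta^2E|\psi_{\gamma_j}|_n^2\big)+\mathcal K_j+\tfrac12m_j^2\big(\zeta^{-2}+E|\psi_{\gamma_j}-E\psi_{\gamma_j}|_n^2\big).\label{e:cost}
\end{gather}
Here $\mathcal K_j$ is the divergence of the law of $\gamma_j$ from its prior. The same calculation with $m_j=0$ and the prior law for $\gamma_j$ bounds $\mathcal C_*$. Part 1 now follows from $E\psi_{\gamma_j}^2(x)\ge ce^{-C\Gamma_j}$ and $\mathcal K_j\ge\Gamma_j^2/(2\zeta^2)-C\Gamma_j-C$.

For an idle node, part 1 gives $\Gamma_j\le C$, and then \eqref{e:cost} gives $\mathcal K_j\le C$. So the means and log variances of $\gamma_j$ lie in a fixed compact set. Hence $\Var\psi_{\gamma_j}(x)\ge c$ on the cube, and part 2 follows from \eqref{e:sb} and \eqref{e:cost}.

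For part 3, take as competitor $\theta^0$ with added $N(0,n^{-4})$ noise, and give the other nodes the law attaining $\mathcal C_*$. This yields
$$\mathcal L(\pi^*)\le\tfrac12|y-f_{\theta^0}|_n^2+|\theta^0|^2/(2\zeta^2)+C(r+1)\log n+k\,\mathcal C_*.$$
Moreover $|y-f_{\theta^0}|_n^2-|\xi|_n^2=O_{P_0^n}(1+n\|f_{\theta^0}-f_0\|_2^2)$. Bound $\mathcal L(\pi^*)$ below by \eqref{e:dec} and Lemma \ref{l:lik}. The terms $k\,\mathcal C_*$ cancel, and part 1 gives $N(\pi^*)\log^2n\le C\sum D_j$. This proves part 3. Finally, each summand in \eqref{e:budget} is at most $CD_j\log n$.
\end{proof}

\subsection{Lemmas and Propositions for Theorem \ref{t:exp}}

\begin{lemma}\label{l:geom}
Let $U(x)=\sum_{l=0}^p\alpha_lx_l$ be nonpositive at the center of the cube, and let $u^*$ be its maximum on the cube. Put
$$G=1+|\alpha|,\qquad d=\max(0,-u^*),\qquad w=1+2\max(0,u^*),$$
$$w_l=\max(w,-\alpha_l),\qquad V=\prod_{h=1}^p\min(1,w/|\alpha_h|).$$
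Then $w_l\le CG$, $V\ge c(w/G)^p$ and $\int\psi(U)\le CV$. The set $\{U\ge-d-1\}$ has volume at least $cV$. For $0\le l\le p$, the set $\{-d-1\le U\le1,\ x_l\ge cw/w_l\}$ has volume at least $cV/w$.
\end{lemma}

\begin{proof}
The first two claims are immediate. Let $x_h^*=1\{\alpha_h\ge0\}$, and introduce coordinates $v_h\geq0$ by $|x_h-x_h^*|=\min(1,w/|\alpha_h|)v_h$. Then $dx=V\,dv$ and $U=u^*-\sum b_hv_h$, where $b_h=\min(|\alpha_h|,w)$. Integrating $\psi(U)\le e^{U/w}$ over the cube gives $\int\psi(U)\le eV$.

On the box $v\in[1/(6p),1/(2p)]^p$ we have $U\ge u^*-w/2\ge-d-1$. Whenever $v\in[1/(6p),2/3]^p$, we have $x_l\ge cw/w_l$. This proves the first volume bound, and also the second if $u^*\le1$.

Let $u^*>1$. The condition at the center gives $2u^*\le\sum b_h\le3pu^*$. So $U=0$ at the point where all $v_h$ equal $u^*/\sum b_h\in[1/(3p),1/2]$. Let $h_0$ maximize $b_h$. Move each other coordinate by at most $1/(12p^2)$, solve $U=0$ for $v_{h_0}$, and then move $v_{h_0}$ by at most $1/(12pw)$. The resulting points lie in $[1/(6p),2/3]^p$, satisfy $|U|\le1$, and have $v$-volume at least $c/w$.
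\end{proof}

Fix an active node $j$. Let $s_\beta$ be the standard deviation of $\beta_j$. Let $s$ be the largest standard deviation of a coordinate of $\gamma_j$, attained at coordinate $l$, with unit vector $e_l$. Put
$$L=\log^3n,\qquad\mathcal T=\{2^{-i}s:\ i\in\mathbb Z,\ 0\le i\le\log n\},\qquad\omega=(\zeta^2+1/\nu)^{-1}.$$
Since $s\le C\sqrt n$, the smallest element of $\mathcal T$ is less than $1$.

\begin{lemma}\label{l:base}
Assume (B). W.h.p.\ every active node has a point $(\beta,\gamma)$, within $C$ standard deviations of its mean in each coordinate, with the following properties. Choose $\iota=\pm1$ so that Lemma \ref{l:geom} applies to $\alpha=\iota\gamma$, and use the notation of that lemma. Put
$$\phi_t=\psi_{\alpha+te_l},\qquad A_t=\nu\Var_n(\phi_t)+\omega(P_n\psi_{\gamma+\iota te_l})^2+\zeta^{-2}.$$
\begin{enumerate}
\item $s_\beta^{-2}\ge c(1+nP_n\psi_\gamma^2)\ge c'A_0$.
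\item $|\beta|\le C(G+\sqrt L)$, and $d\le d_n$ for a nonrandom $d_n=o(\log n)$.
\item $|\beta|P_n(\phi_t-\phi_0)\le C\sqrt{L/n}$ for $t\in\mathcal T$.
\item For some $M\ge0$ and all $t\in\mathcal T\cup\{0\}$,
$$\Big||\beta|\sqrt{A_t}-\sqrt{M+|\alpha+te_l|^2/\zeta^2}\Big|\le C\sqrt L.$$
\end{enumerate}
\end{lemma}

\begin{proof}
{\it Choice of the point.} By \eqref{e:budget} and $b<a$, there is a set $J$ of $N=\lceil\log\log n\rceil$ idle nodes. Let $B$ consist of the intercept, node $j$ and the nodes in $J$. Up to a nonnegative additive constant, $\ell_B$ equals
$$H(\vartheta)=\tfrac12|g-f_\vartheta|_n^2+|\vartheta|^2/(2\zeta^2).$$
Here $f_\vartheta$ has $N+1$ nodes, and $g$ is $y$ minus the means of the other nodes. Let $\chi(\beta_0,\beta,\gamma)=H(\beta_0,\beta,\gamma,0)-\min H\ge0$, where $0$ stands for the weights in $J$.

As a function of $(m_i)_{i\in J}$, $E\ell$ is a quadratic that is minimized at the values given by $\pi^*$. Its Hessian has entries $O(n)$. Since $m_i^2\le C/n$, setting these means to zero costs at most $CN^2$. Deleting the resulting centered nodes can only decrease $E\ell$. Lemma \ref{l:block} therefore gives $E\chi\le CN\log n$.

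Let $Z$ be the standardized vector $(\beta_0,\beta_j,\gamma_j)$. On $\{|Z|\le C\}$, a shift by at most one standard deviation changes the density by a bounded factor. So for $t\in\mathcal T$,
$$E\big[\chi(\beta_0,\beta_j,\gamma_j\pm te_l)1\{|Z|\le C\}\big]\le C'N\log n.$$
Now use Markov's inequality and $|\mathcal T|N\log n=o(L)$. We obtain a point $(\beta_0,\beta,\gamma)$ with $|Z|\le C$, $\chi\le CN\log n$ and $|\psi_\gamma|_n^2\le CE|\psi_{\gamma_j}|_n^2$, at all of whose shifts $\chi\le L$. Part 1 follows from \eqref{e:sb}.

{\it Part 2.} Replace the node by two copies with output weight $\beta/2$. This changes $H$ by $(|\gamma|^2-\beta^2/2)/(2\zeta^2)$, which must be at least $-L$. The bound on $\beta$ follows.

Suppose that $d\ge\epsilon\log n$ for a fixed $\epsilon>0$. We reproduce the node more cheaply by matching Taylor coefficients, a standard device in network approximation \cite{Mha}. Choose an integer $K$ so large that $R=\lceil8K/\epsilon\rceil\le K^2/8$. Put $z=\exp\{(U+d/2)/K\}$, so that $z\le n^{-\epsilon/(2K)}$ on the cube. Then
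$$\phi_0=\frac{e^{-d/2}z^K}{1+e^{-d/2}z^K},\qquad\psi\Big(\frac{U+d/2}K+\log i\Big)=\frac{iz}{1+iz},\quad i=1,\dots,R.$$
The coefficients of $z,\dots,z^R$ in the last $R$ functions form an invertible matrix of Vandermonde type. So a combination of them with coefficients $O(e^{-d/2})$ equals $\phi_0+O(z^{R+1})=\phi_0+O(n^{-4})$.

Since $|\gamma|\ge|U(0)|\ge d$, each of these $R$ nodes has inner weights of norm at most $2|\gamma|/K$ for large $n$. Use them to represent $\iota\beta\phi_0$. If $\iota=-1$, the original node is $\beta-\beta\phi_0$, and we supply the constant $\beta$ by eight further nodes with inner weights $0$ and output weight $\beta/4$. The new squared output weights sum to at most $\beta^2$. The new squared inner weights sum to at most $|\gamma|^2/2$. The fit term changes by $o(1)$, because $H\le Cn$ at our point. For large $n$ we have $R+8\le N+1$, and hence
$$\chi\ge|\gamma|^2/(4\zeta^2)-o(1)\ge c\epsilon^2\log^2n.$$
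This contradicts $\chi\le CN\log n$ for all $n$ beyond a nonrandom $n_0(\epsilon)$.

{\it Part 3.} The function $H$ has curvature $\nu+\zeta^{-2}$ in $\beta_0$, with minimizer $\nu(\nu+\zeta^{-2})^{-1}P_n(g-\beta\psi_\gamma)$. The same $\beta_0$ is within $\sqrt{2L/\nu}$ of this minimizer at $\gamma$ and at $\gamma+\iota te_l$. Subtracting gives the claim.

{\it Part 4.} Minimizing over the intercept replaces $|u|_n^2$ by the quadratic form $[u]^2=\nu\Var_n(u)+\omega(P_nu)^2$. Let $A(\gamma')=[\psi_{\gamma'}]^2+\zeta^{-2}$, and let $\beta^*(\gamma')$ be the best output weight. Completing the square gives
$$2\min_{\beta_0}H(\beta_0,\beta,\gamma',0)=[g]^2+A(\beta-\beta^*)^2-\{A\beta^{*2}-|\gamma'|^2/\zeta^2\}.$$
Let $M\ge0$ be the supremum over $\gamma'$ of the term in braces. At a point with $\chi\le L$, we have $A(\beta-\beta^*)^2\le2L$, and the term in braces is within $2L$ of $M$. Take square roots and note that $A(\gamma+\iota te_l)=A_t$.
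\end{proof}

\begin{proposition}\label{p:node}
Assume (B). Fix $\eta\in(0,1/4]$ and $\rho>0$, with $\rho<1/p$ if $b\ge2/p$. For each active node let $h_j^0=\beta\psi_\gamma$ and $G_j=G$ be as in Lemma \ref{l:base}. W.h.p., $\sum G_j^2\preceq n^b$, and \eqref{e:key} holds for all $x\in I_\eta$ and all draws with $r_j^2\le n^\rho$.
\end{proposition}

\begin{proof}
The first claim follows from \eqref{e:budget}, since $G_j\le C(1+\Gamma_j)$. We drop the index $j$ and put $K_n=Le^{2d_n}=n^{o(1)}$. A draw differs from $(\beta,\gamma)$ by at most $Crs_\beta$ in the output weight and $Crs$ in the inner weights. Hence
\begin{equation}\label{e:triv}
|X|\le Crs_\beta+C|\beta|\min(1,rs).
\end{equation}
Lemmas \ref{l:vc} and \ref{l:geom} give $P_n\phi_0\le C(V+\log n/n)$. Suppose that the transition region of the node is large enough to contain data, in the sense that
\begin{equation}\label{e:pop}
nV/w\ge\log^2n.
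\end{equation}
Then the same lemmas give, for $0\le t\le1$,
\begin{equation}\label{e:grow}
P_n\phi_0^2\ge ce^{-2d}V,\qquad2P_n(\phi_t-\phi_0)\ge P_n(\phi_t^2-\phi_0^2)\ge ce^{-2d}\,tV/w_l.
\end{equation}
Let $t_1\in\mathcal T$ satisfy $\min(s,1)/2\le t_1\le\min(s,1)$.

{\it Step 1: nodes with $w\ge G/K_n^3$.} Here $V\succeq1$ and $w\le C\sqrt n$, so \eqref{e:pop} holds. Part 3 of Lemma \ref{l:base} and \eqref{e:grow} at $t_1$ give $|\beta|\min(s,1)\preceq G/\sqrt n$. Part 1 gives $s_\beta\preceq n^{-1/2}$. Indeed, if $\iota=1$ this follows from \eqref{e:grow}, and if $\iota=-1$ then $\psi_\gamma\ge1/2$ on half of the cube. So \eqref{e:triv} implies \eqref{e:key}.

{\it Step 2: general facts when $w<G/K_n^3$.} Now $G>\log^9n$ and $|u^*|\le w+d=o(G)$. Since $|\alpha_0|\le|u^*|+\sum_{h\ge1}|\alpha_h|$, we have $\sum_{h\ge1}|\alpha_h|\ge cG$. Thus $U\le-c\eta G$ on $I_\eta$.

If $rs\le c_\eta G$, the drawn activation and the reference activation on $I_\eta$ are both within $n^{-2}$ of $0$ when $\iota=1$, and of $1$ when $\iota=-1$. In the latter case $s_\beta\le Cn^{-1/2}$. Consequently
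\begin{equation}\label{e:off}
|X|\le Cr/\sqrt n\qquad\text{if }r\le c_\eta G/s.
\end{equation}

Also, $\phi_0\le1/n$ on a half-space containing $I_{1/4}$, so $\Var_n(\phi_0)\ge c(P_n\phi_0-1/n)_+^2$. It follows that $A_0\asymp1+nP_n\phi_0^2$. Put $T=M+|\alpha|^2/\zeta^2\ge cG^2$. Part 4 of Lemma \ref{l:base} gives $\beta^2A_0\asymp T$ and, for $t\in\mathcal T$ with $t\le G$,
$$\beta^2(A_t-A_0)\le(2t\alpha_l+t^2)/\zeta^2+C\sqrt{LT}.$$
With $\Delta=P_n(\phi_t-\phi_0)$, the definition of $A_t$ gives
$$A_t-A_0=\nu P_n(\phi_t^2-\phi_0^2)-\nu\Delta(2P_n\phi_0+\Delta)+O(\Delta).$$
Use part 3 and $|\beta|(1+\sqrt nP_n\phi_0)\le C\sqrt T$ to bound the last two terms. We obtain
\begin{equation}\label{e:II}
0\le\nu\beta^2P_n(\phi_t^2-\phi_0^2)\le(2t\alpha_l+t^2)/\zeta^2+C\sqrt{LT},\qquad t\in\mathcal T,\ t\le G.
\end{equation}

{\it Step 3: nodes with $w<G/K_n^3$ that satisfy \eqref{e:pop}.} Here $ce^{-2d}nV\le A_0\le CnV$. At $t=t_1$ the right side of \eqref{e:II} is at most $C\sqrt{LT}$. So \eqref{e:grow} gives
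\begin{equation}\label{e:star}
\min(s,1)\sqrt T\le CK_nw_l.
\end{equation}
We claim that $s\sqrt T\preceq G$. This is clear if $s\le1$. If $s>1$, then \eqref{e:star} gives $w_l\ge cG/K_n>w$, so $-\alpha_l=w_l\ge cK_n^2$. Choose $t\in\mathcal T$ between $\min(s,w_l)/2$ and $\min(s,w_l)$. Then \eqref{e:II} gives $tw_l\le C\sqrt{LT}$, and hence $t\le C\sqrt LK_n=o(w_l)$ by \eqref{e:star}. Thus $s\le C\sqrt LK_n\preceq1$, and the claim follows from \eqref{e:star}.

If \eqref{e:off} does not apply, the claim gives $r\succeq\sqrt T\ge cG$. By \eqref{e:triv} and part 1 of Lemma \ref{l:base},
$$|X|\le C(r+\sqrt T)A_0^{-1/2}\preceq rG^{p/2}/\sqrt n\preceq r\min(G,r)^{p/2}/\sqrt n.$$

{\it Step 4: nodes that violate \eqref{e:pop}.} Here $G^p\succeq nw^{p-1}$. Since $G^2\preceq n^b$, this can happen only if $b\ge2/p$, and then $p\ge3$. We have $A_0\preceq w$ and $|\beta|\le CG$, so $T\preceq G^2w$. Also $\beta^2\asymp T/A_0\succeq G\succeq n^{1/p}$, so $|\beta|\ge1$.

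Fix $0<\epsilon<(1/p-\rho)/2$ and put $t_2=Gn^{-1/(2p)+\epsilon}$. It suffices to prove $s<t_2$, for then \eqref{e:off} applies whenever $r^2\le n^\rho$. Suppose instead that $s\ge t_2$. Take $t\in\mathcal T\cap[t_2/2,t_2]$, so that $n^{1/(2p)}\le t\le G$.

If $\alpha_l\ge-t/2$, then $U+tx_l$ has maximum at least $t/2-d\ge t/4$ and slopes at most $2G$. It is therefore nonnegative on a box of side $ct/G$. Lemma \ref{l:vc} gives $P_n\phi_t\ge cn^{-1/2+p\epsilon}$. But $P_n\phi_0\preceq w/n\le Cn^{-1/2}$, which contradicts part 3 of Lemma \ref{l:base}.

If $\alpha_l<-t/2$, then \eqref{e:II} at $t/2$ gives $t^2\le C\sqrt{LT}\preceq G\sqrt w$. Hence
$$n^{1/p-2\epsilon}\asymp G^2/t^2\succeq G/\sqrt w\succeq n^{1/p}w^{1/2-1/p}\ge n^{1/p},$$
which is again a contradiction.
\end{proof}

\subsection{Proposition for Theorem \ref{t:sharp}}

Write $|x|_1=x_1+\dots+x_p$. Let $g_1=2$ and $g_{v+1}=e^{g_v}$, and define
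$$f_0(x)=\sum_{v\ge1}\psi(v-g_v|x|_1).$$

\begin{proposition}\label{p:corner}
We have $f_0\in L^2$ and $\mathcal E_n\preceq n^{2/(p+2)}$. Let $0<b<\min\{a,2/(p+2)\}$, $G=g_v$ and $n=\lceil G^{2/b}\rceil$. As $v\to\infty$, (B) holds, and w.h.p.\ there are $j$ and $l$ such that
$$\Gamma_j\le CG,\qquad\pi^*(|\beta_j|\ge1/2)\ge e^{-C\log^2n},\qquad G^2/\Var\gamma_{jl}\preceq nG^{-p}\asymp n^{1-pb/2}.$$
\end{proposition}

\begin{proof}
Since $\psi(u)\le e^{u/v}$, the $v$th term has squared norm at most $e(v/g_v)^p$. So $f_0\in L^2$. Truncating at the index with $g_v^{p+2}\le n<g_{v+1}^{p+2}$ gives $\mathcal E_n\preceq n^{2/(p+2)}$.

Along the subsequence, let $\theta^0$ consist of the first $v$ terms. Then $v=o(\log n)$, $n\|f_{\theta^0}-f_0\|_2^2=o(1)$ and $|\theta^0|^2\sim pG^2$. So (B) holds. Let $\mathcal B=\{j:\Gamma_j>\log n\}$. Parts 1 and 3 of Proposition \ref{p:idle} give
\begin{equation}\label{e:tight}
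\sum_{j\in\mathcal B}\Gamma_j^2\le(1+o_{P_0^n}(1))\,pG^2.
\end{equation}

{\it Step 1: a draw that is accurate near the corner.} With $\gamma_j'$ an independent copy of $\gamma_j$,
$$\Var h_j(x)=\Var\beta_j\,E\psi_{\gamma_j}^2(x)+\tfrac12m_j^2E(\psi_{\gamma_j}-\psi_{\gamma_j'})^2(x).$$
So Lemma \ref{l:vc} and \eqref{e:budget} give $\sum_{\rm active}\int\Var h_j\preceq n^{b-1}$. The idle nodes and the intercept have total variance at most $Ck/n$ at each point. Since $b<2/(p+2)$, there is a $c_0>0$ with
$$E\int_{[0,2v/G]^p}\min\{1,(f_\theta-f_{\theta^0})^2\}\preceq n^{b-1}+G^{-p}k/n\le G^{-p}n^{-5c_0}.$$
Put $\eta=1/(12p)$. By \eqref{e:tight} and Markov's inequality, the event $\sum_{\mathcal B}|\gamma_j|^2\le(1+\eta)pG^2$ has $\pi^*$-probability at least $\eta/2$. We can therefore fix a draw $\theta$ in this event for which the integral is at most $G^{-p}n^{-4c_0}$ and every coordinate is within $\log n$ standard deviations of its mean. In particular $|\theta|\le n$.

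Let $\mathbf 1=(1,\dots,1)$ and let $R$ be a large constant. Consider the segments $x^0+\tau\mathbf 1/(pG)$, $|\tau|\le R$, where $|x^0|_1=v/G$ and $x^0$ is within $1/G$ of $v\mathbf 1/(pG)$. By Fubini's theorem, on one of them the restriction $F(\tau)$ of $f_\theta-f_{\theta^0}$ satisfies $\int_{-R}^R\min(1,F^2)\le Cn^{-4c_0}$. Thus $|F|\le n^{-c_0}$ on $[-R,R]$, except on a set of length $o(1)$.

{\it Step 2: one node matches the steepest term.} On this segment node $j$ equals $\beta_j\psi(a_j\tau+c_j)$, where $a_j=\sum_{h\ge1}\gamma_{jh}/(pG)$. We have $\sum_{\mathcal B}a_j^2\le1+\eta$. The last term of $f_{\theta^0}$ equals $\psi(-\tau)$. All other slopes in $F$ are $o(1)$.

The poles of $\psi$ are the odd multiples of $\mathrm i\pi$, and each has residue $1$. Terms with slope at most $1/R$ in absolute value are analytic on $|\tau|\le R$, with activations bounded by $1$. There are $O(R^2)$ other terms. Let $Q$ be the monic polynomial whose zeros are their poles in $|\tau|\le2R$. Its degree is at most $C_R$. The product $QF$ is analytic and bounded by $C_Rn^2$ on $|\tau|\le R$.

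Consider the upper half-disc of radius $R$, viewed from points with $|\tau-\mathrm i\pi|\le1$. The semicircle and the exceptional real set together have harmonic measure at most $C/R+o(1)$. Since $\log|QF|$ is subharmonic, at these points
$$\log|QF|\le\{-c_0+C/R+o(1)\}\log n.$$
Choose $R$ so that the right side tends to $-\infty$. Some circle about $\mathrm i\pi$ with radius in $[\eta/2,\eta]$ stays a fixed distance from the zeros of $Q$. On that circle $F=o(1)$, so the residues of $F$ inside it sum to $o(1)$.

The term $\psi(-\tau)$ has a residue of modulus $1$ there, so some node $j$ has a pole within $\eta$ of $\mathrm i\pi$. Any such node has $|a_j|\ge1-\eta$. It is unique because $\sum_{\mathcal B}a_j^2\le1+\eta$, and it has just one pole inside the circle. The location and residue of that pole give $|c_j|\le1$ and $1/2\le|\beta_j|\le2$. The first two assertions about node $j$ now follow from \eqref{e:tight} and the choice of the draw. Moreover,
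$$\sum_{h\ge1}\big(\gamma_{jh}-\operatorname{sign}(a_j)G\big)^2\le\{(1+\eta)-2(1-\eta)+1\}pG^2=G^2/4.$$
It follows that $|\gamma_{j0}|\le1+3v/2$, and that the argument of the activation has absolute value at least $G|x|_1/2-2v$ on the cube.

{\it Step 3: its variance.} If some coordinate of $\gamma_j$ has standard deviation above $\log^{-2}n$, we are done, because $G^2\le nG^{-p}$. Otherwise the mean of $\gamma_j$ is within $o(1)$ of the draw. Also $\Var\beta_j\le\zeta^2$, so $|m_j|\le2+\zeta\log n$.

Let $U_i$ be the argument of the activation at $x_i$, now regarded as random under $\pi^*$. Differentiate \eqref{e:obj} in the standard deviation of $\gamma_{j1}$ and integrate by parts. This gives
$$\frac1{\Var\gamma_{j1}}=\zeta^{-2}+\sigma_0^{-2}\sum_ix_{i1}^2\,E\big[\beta_j^2\psi'(U_i)^2-(y_i-f_\theta(x_i))\beta_j\psi''(U_i)\big].$$
Both $|\psi'(u)|$ and $|\psi''(u)|$ are at most $e^{-|u|}$, and $e^{Cv}\preceq1$. By Cauchy--Schwarz and $x_1^2e^{-G|x|_1/4}\le CG^{-2}$,
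$$\frac1{\Var\gamma_{j1}}\preceq1+G^{-2}\sum_ie^{-G|x_i|_1/4}\big\{1+E(y_i-f_\theta(x_i))^2\big\}.$$
The term in braces is at most $C+2\xi_i^2+2(\hat f-f_0)^2(x_i)+\sum_{\rm active}\Var h_{j'}(x_i)$. The first two terms contribute $O_{P_0^n}(nG^{-p})$ to the sum. By \eqref{e:budget}, the others contribute at most $n^{b+o(1)}\le nG^{-p}$. Hence $G^2/\Var\gamma_{j1}\preceq nG^{-p}$.
\end{proof}

\end{document}
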